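# A short proof of the oracle properties of truncated fusion learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated fusion learning (TRUE), due to Li, Li, Zhang and Zheng, clusters the subjects of a likelihood-based regression by penalizing pairwise differences of their coefficients. Its main theorem says that some local minimizer recovers the clusters, attains the oracle error bounds and is asymptotically normal. We give a short, self-contained proof. One tangent-plane inequality gives local optimality, and one gradient estimate on a unit ball gives the statistical conclusions. The growth conditions on the dimension and the number of clusters are unchanged, and no moment or envelope condition is added. The printed statement has a stray factor $\sqrt n$ and omits a separation margin that its proof uses. An example shows that both corrections are necessary.

**Key words:** Fusion learning, Supervised clustering, Truncated $L_1$ penalty, Oracle properties, Concavity

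## 1. Introduction

Supervised clustering seeks groups of subjects that respond to covariates in the same way. Fusion methods give each subject its own coefficient vector and then shrink the pairwise differences. Li, Li, Zhang and Zheng (henceforth LLZZ) do this for general likelihoods with a truncated $L_1$ penalty. Their central result, Theorem 2, states that a local minimizer performs as well as the oracle estimator, which knows the clusters.

Their proof, the only one we know, has four stages. The first two establish consistency and normality of the oracle estimator by separate expansions. The third compares the oracle with cluster-averaged parameters. The fourth compares an arbitrary parameter with its cluster average, expanding both the likelihood and the penalty on the intersection of two neighborhoods. This paper uses concavity to remove most of that work.

### 1.1. Main contributions

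First, the last two stages become one deterministic inequality (Lemma 1). It needs no averaging map, no derivative of the penalty, no Hessian bound and no estimate of the size of a neighborhood.

Second, the first two stages become one estimate, on a unit ball centered at the standardized score. That estimate gives existence, the error bounds, normality and the gradient bound required by Lemma 1.

Third, the proof is complete under the original moment conditions. LLZZ write the Taylor remainder as a factor $1+o(1)$ without estimating it, and replace the fourth moment of the score by the square of its second moment (their Sections E.1 and E.2). Lemma 2 supplies the missing remainder bound and Lindeberg condition by one-variable calculus. The only limit theorem we cite is the Lindeberg–Feller theorem.

### 1.2. Literature review

**Fusion penalties.** The comparison through cluster averages comes from Ma and Huang (2017) and remains in use, for example in Yoshida et al. (2026). Lemma 1 is closer to the subgradient certificates for convex clustering of Panahi et al. (2017) and Sun et al. (2021). Checking a gradient bound and a signal bound at the oracle estimator itself is familiar from sparse estimation (Fan et al. 2014).

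**Concave likelihoods.** Trapping a maximizer in a ball around its linear approximation, so that consistency and normality come together, is the method of Hjort and Pollard (1993, Lemma 2). Kuchibhotla (2018) gives expansions in growing dimension under bounds on Hessian ratios, and Fan and Peng (2004) assume an envelope for the third derivatives. Neither condition is available here. We treat each linear predictor separately, using standard leave-one-out conditioning. The idea of extracting regularity from the fact that densities integrate to one goes back to Le Cam; see Pollard (1997).

### 1.3. Organization

Section 2 recalls the model, Section 3 states the results, and Section 4 concludes. Appendix A proves the results from two lemmas, which are proved in Appendix B.

**Notations.** Limits are taken as $n\to\infty$, and $u_n\gg v_n$ means $v_n/u_n\to0$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The constant $C$ may change from line to line and does not depend on $n$ or $i$.

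## 2. Supervised clustering via truncated fusion learning

### 2.1. Problem setup

The observations $(y_i,x_i,z_i)$, $i=1,\dots,n$, are independent. The covariates $x_i\in\mathbb R^p$ and $z_i\in\mathbb R^q$ may be fixed or random, and the first entry of $z_i$ is 1. Given the covariates, $y_i$ has density $f(\cdot\,;\theta_i^*)$ from a family indexed by $\theta\in\mathbb R$, where $\theta_i^*=x_i^\top\beta^*+z_i^\top\gamma_i^*$.

The subjects are partitioned into clusters $\mathcal G=\{\mathcal G_1,\dots,\mathcal G_{K^*}\}$, $K^*\ge2$, with $\gamma_i^*=\alpha_k^*$ for $i\in\mathcal G_k$. Let $N_{\min}$ and $N_{\max}$ be the smallest and largest cluster sizes, and put
$$d_n=\min_{k\ne k'}\|\alpha_k^*-\alpha_{k'}^*\|,\qquad \tau_n=N_{\min}^{-1}\sqrt{(p+q)n}.$$
Each of $p$, $q$ and $K^*$ may grow with $n$.

### 2.2. Truncated fusion learning

Let $\mathcal L_n(\beta,\gamma)=\sum_i\log f(y_i;x_i^\top\beta+z_i^\top\gamma_i)$. As in LLZZ, this function is assumed concave and differentiable. The TRUE objective is
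$$Q_n(\beta,\gamma)=-\frac1n\mathcal L_n(\beta,\gamma)+\lambda_n\sum_{i<j}\min\{\|\gamma_i-\gamma_j\|,\kappa_n\}.$$
An estimate $\widehat\gamma$ defines a partition $\widehat{\mathcal G}$ into $\widehat K$ clusters by grouping subjects with equal $\widehat\gamma_i$.

## 3. Asymptotic properties of TRUE

### 3.1. Technical assumptions

Write $\zeta=(\beta^\top,\alpha_1^\top,\dots,\alpha_{K^*}^\top)^\top$. For $i\in\mathcal G_k$, define $w_i$ by $w_i^\top\zeta=x_i^\top\beta+z_i^\top\alpha_k$. Let $\ell_i(\zeta)=\log f(y_i;w_i^\top\zeta)$, which depends on only $p+q$ coordinates of $\zeta$. Let $I_n$ be the covariance matrix of $\sum_i\nabla\ell_i(\zeta^*)$. The symbol $\mathbb E_\zeta$ denotes expectation under the parameter $\zeta$, with the law of the covariates unchanged, and $\mathbb E=\mathbb E_{\zeta^*}$.

**Assumption 1.** *The densities have a common support. At $\zeta^*$, $\mathbb E\nabla\ell_i=0$ and $\mathbb E(\nabla\ell_i\nabla\ell_i^\top)=-\mathbb E\nabla^2\ell_i$.*

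**Assumption 2.** *$\lambda_{\min}(I_n)\ge c_0N_{\min}$.*

**Assumption 3.** *Almost surely, each $\ell_i$ has third derivatives on $\Omega=\{\zeta:\|\zeta-\zeta^*\|\le\rho\}$. For all indices and all $\zeta\in\Omega$,*
$$\mathbb E\{\partial_j\partial_l\ell_i(\zeta^*)\}^2\le C_0,\qquad \mathbb E_\zeta|\partial_j\partial_l\partial_m\ell_i(\zeta)|\le C_0.$$

These are Assumptions 1–3 of LLZZ with the positive constants $c_0,C_0,\rho$ named and understood to be independent of $n$. We omit their upper eigenvalue bounds and their identifiability condition, which the proof does not need.

### 3.2. Theoretical results

**Theorem 1.** *(Oracle properties of the TRUE estimator) Let Assumptions 1–3 hold, with $N_{\min}\gg(p+q)n^{2/3}$, $\lambda_n\gg\tau_n$ and $d_n>\kappa_n=a\lambda_n$ for a constant $a>0$. Then there is a random vector $\widehat\zeta=(\widehat\beta^\top,\widehat\alpha^\top)^\top$ with the following properties, where $\widehat\gamma_i=\widehat\alpha_k$ for $i\in\mathcal G_k$.*

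*(1) With probability at least $1-C\tau_n^2/(d_n-\kappa_n)^2-o(1)$, the point $(\widehat\beta,\widehat\gamma)$ is a local minimizer of $Q_n$, $\widehat{\mathcal G}=\mathcal G$ and $\widehat K=K^*$. This probability tends to 1 if $d_n-\kappa_n\gg\tau_n$.*

*(2) The errors satisfy*
$$\|\widehat\zeta-\zeta^*\|=O_P(\tau_n),\quad \|\widehat\gamma-\gamma^*\|=O_P(\sqrt{N_{\max}}\,\tau_n),\quad \max_i\|\widehat\gamma_i-\gamma_i^*\|=O_P(\tau_n).$$

*(3) If $A_n$ is $m\times(p+qK^*)$ and $A_nA_n^\top\to S$, a positive definite $m\times m$ matrix, then*
$$A_nI_n^{1/2}(\widehat\zeta-\zeta^*)\xrightarrow{d}N(0,S).$$

This is Theorem 2 of LLZZ, with the error bounds written as $O_P$, as in their Lemma 1, and with two corrections.

First, their display (13) has an extra factor $\sqrt n$. This is a misprint: $I_n$ is already the information of the whole sample, and their Lemma 2 has no such factor.

Second, they state that the probability in (1) tends to 1 whenever $d_n>\kappa_n$, but their proof uses $d_n-2\tau_n>\kappa_n$ with a large constant absorbed into $\tau_n$. The margin $d_n-\kappa_n\gg\tau_n$ makes this step valid. It is automatic if $d_n\ge a'\lambda_n$ for some fixed $a'>a$. No constant multiple of $\tau_n$ can replace it.

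**Proposition 1.** *(Necessity of the margin) Let $p=0$, $q=1$ and $y_i\sim N(\gamma_i^*,1)$, with two clusters of size $n/2$. Take $\lambda_n=n^{-1/4}$, $\kappa_n=a\lambda_n$ and $\alpha_2^*-\alpha_1^*=\kappa_n+M\tau_n$ for a fixed $M>0$. With probability at least $\Phi(-M)-o(1)$, where $\Phi$ is the standard normal distribution function, no local minimizer of $Q_n$ has $\widehat{\mathcal G}=\mathcal G$.*

This model meets every hypothesis printed by LLZZ. Its oracle estimator makes $I_n^{1/2}(\widehat\zeta-\zeta^*)$ exactly standard normal, which also confirms the first correction.

## 4. Discussion

The proof gives slightly more than Theorem 1. It uses the tuning parameters only through $n\lambda_n\ge3\sqrt{c_0N_{\min}}$ and $0<\kappa_n<d_n$, so they need not be proportional. It also yields the expansion
$$\Big\|I_n^{1/2}(\widehat\zeta-\zeta^*)-I_n^{-1/2}\sum_i\nabla\ell_i(\zeta^*)\Big\|=O_P\Big(n\{(p+q)/N_{\min}\}^{3/2}\Big).$$
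The condition $N_{\min}\gg(p+q)n^{2/3}$ says exactly that this rate tends to zero.

## A. Proofs of main results

Put
$$r=p+q,\quad \nu=p+qK^*,\quad \sigma=(c_0N_{\min})^{-1/2},\quad \delta=n(r/N_{\min})^{3/2},\quad R=\frac{\rho}{\sigma\sqrt{2r}}.$$
The growth condition gives $\delta\to0$. Since $K^*\le n/N_{\min}$,
$$\nu\le rn/N_{\min}=\delta\sqrt{N_{\min}/r}=o(R).\tag{1}$$

We first standardize the likelihood. Define
$$h_i(s)=\log\frac{f(y_i;\theta_i^*+s)}{f(y_i;\theta_i^*)},\qquad \psi_i(t)=h_i(\sigma\|w_i\|t),\qquad v_i=\frac{I_n^{-1/2}w_i}{\sigma\|w_i\|}.$$
Each $\psi_i$ is concave and differentiable, because the intercept in $\gamma_i$ moves the $i$th linear predictor alone. Assumption 2 gives $\|v_i\|\le1$. The oracle log-likelihood becomes
$$F(u):=\sum_i\{\ell_i(\zeta^*+I_n^{-1/2}u)-\ell_i(\zeta^*)\}=\sum_i\psi_i(v_i^\top u).$$
Let $b_i=\psi_i'(0)$ and $c_i=-\psi_i''(0)\ge0$. The gradient and negative Hessian of $F$ at 0 are $\xi=\sum_ib_iv_i$ and $H=\sum_ic_iv_iv_i^\top$. Assumption 1 gives
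$$\mathbb E(b_iv_i)=0,\qquad \operatorname{Cov}(\xi)=\mathbb EH=\mathrm{Id}_\nu,\qquad \mathbb Eb_i^2=\mathbb Ec_i,\tag{2}$$
where the last equality is the trace of the information identity. Since $c_i=\sigma^2\|\nabla^2\ell_i(\zeta^*)\|$, Assumption 3 and (1) give
$$\sum_i\mathbb Ec_i^2\le C_0nr^2\sigma^4\le C\delta^2/\nu.\tag{3}$$

**Lemma 1.** *(Local optimality) Let $\widehat\zeta$ be a stationary point of $\sum_i\ell_i$. Put $\widehat\gamma_i=\widehat\alpha_k$ for $i\in\mathcal G_k$, and $g_i=\nabla_{\gamma_i}\mathcal L_n(\widehat\beta,\widehat\gamma)$. If $\min_{k\ne k'}\|\widehat\alpha_k-\widehat\alpha_{k'}\|>\kappa_n$ and $\max_i\|g_i\|\le n\lambda_n$, then $(\widehat\beta,\widehat\gamma)$ is a local minimizer of $Q_n$.*

**Lemma 2.** *(Remainder bound and Lindeberg condition) The following hold under the conditions of Theorem 1.*

*(a) There are variables $W_i\ge0$, each a function of observation $i$ alone, with $\sum_i\mathbb EW_i\le C\delta$. Whenever $1\le T\le R$ and $\max\{|b_i|,\,c_iT,\,W_ie^{5T}\}\le1$, they satisfy*
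$$|\psi_i'(t)-b_i+c_it|\le W_ie^{5T}\quad\text{for all }|t|\le T.$$

*(b) For every $\epsilon>0$, $\sum_i\mathbb E[b_i^2\mathbf 1\{|b_i|>\epsilon\}]\to0$.*

### A.1. Proof of Theorem 1

Let $B$ be the closed unit ball centered at $\xi$. For $u\in B$ we have $|v_i^\top u|\le T_i:=1+|v_i^\top\xi|$.

**Step (i): the gradient on $B$.** By Lemma 2(b), the event $\mathcal E=\{\max_j|b_j|\le1/5\}$ has probability tending to 1. Fix $i$ and a sign, and put $X_j=\pm5b_jv_i^\top v_j$, so that $|X_j|\le1$ on $\mathcal E$. Let $\mathbb E_i$ denote expectation given observation $i$. By (2), the $X_j$ with $j\ne i$ are conditionally independent and centered, with variances summing to at most 25. The polynomial $1+x+x^2$ is positive everywhere and is at least $e^x$ on $[-1,1]$. Hence
$$\mathbb E_i\big[\mathbf 1_{\mathcal E}\,e^{\pm5v_i^\top\xi}\big]\le e\prod_{j\ne i}(1+\mathbb E_iX_j^2)\le e^{26}.$$
It follows that $U=\sum_iW_ie^{5T_i}$ satisfies $\mathbb E(U\mathbf 1_{\mathcal E})\le C\delta$, so $U=O_P(\delta)$.

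By (2), $\max_iT_i\le1+\|\xi\|=O_P(\sqrt\nu)$. Both $\max_ic_i$ and $\|H-\mathrm{Id}\|$ have second moment at most $\sum_i\mathbb Ec_i^2$, so both are $O_P(\delta/\sqrt\nu)$ by (3). In view of (1), with probability tending to 1, Lemma 2(a) applies to every $i$ with $T=T_i$. On that event,
$$|\psi_i'(v_i^\top u)|\le3\quad\text{for all }i\text{ and all }u\in B.\tag{4}$$
On the same event, summing the remainders in $\nabla F(u)=\sum_i\psi_i'(v_i^\top u)v_i$ gives
$$\Delta:=\sup_{u\in B}\|\nabla F(u)-(\xi-u)\|\le U+\|H-\mathrm{Id}\|(1+\|\xi\|)=O_P(\delta).\tag{5}$$
Let $\mathcal F$ be the event that (4) holds and $\Delta<1$. Then $\mathbb P(\mathcal F)\to1$.

**Step (ii): the conclusions.** Among the maximizers of $F$ over $B$, let $\widehat u$ be the one nearest to $\xi$. Put $\widehat\zeta=\zeta^*+I_n^{-1/2}\widehat u$. On $\mathcal F$, every boundary point $u$ of $B$ has outward derivative
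$$(u-\xi)^\top\nabla F(u)\le-1+\Delta<0.$$
So on $\mathcal F$ the point $\widehat u$ is interior, $\nabla F(\widehat u)=0$, and $\|\widehat u-\xi\|\le\Delta$ by (5).

*Error bounds.* Because $\widehat u\in B$, (1) and (2) give
$$\mathbb E\|\widehat\zeta-\zeta^*\|^2\le\sigma^2\,\mathbb E(1+\|\xi\|)^2\le4\sigma^2\nu\le C\tau_n^2.\tag{6}$$
Assertion (2) follows, since $\|\widehat\gamma-\gamma^*\|^2\le N_{\max}\|\widehat\zeta-\zeta^*\|^2$ and $\|\widehat\gamma_i-\gamma_i^*\|\le\|\widehat\zeta-\zeta^*\|$.

*Local optimality and recovery.* On $\mathcal F$, the point $\widehat\zeta$ is stationary. For large $n$, (4) gives
$$\|g_i\|=\frac{|\psi_i'(v_i^\top\widehat u)|\,\|z_i\|}{\sigma\|w_i\|}\le3\sqrt{c_0N_{\min}}\le n\lambda_n,$$
because $n\lambda_n\gg n\tau_n\ge\sqrt n$. For all $k\ne k'$,
$$\|\widehat\alpha_k-\widehat\alpha_{k'}\|\ge d_n-2\|\widehat\zeta-\zeta^*\|.$$
By (6) and Markov's inequality, the right side exceeds $\kappa_n$ except with probability at most $C\tau_n^2/(d_n-\kappa_n)^2$. In that case the $\widehat\alpha_k$ are distinct and Lemma 1 applies. This proves assertion (1).

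*Normality.* The Lindeberg–Feller theorem (van der Vaart 1998, Proposition 2.27) states that independent centered vectors $Y_{ni}\in\mathbb R^m$ satisfy $\sum_iY_{ni}\xrightarrow{d}N(0,S)$ if
$$\sum_i\operatorname{Cov}(Y_{ni})\to S\quad\text{and}\quad\sum_i\mathbb E[\|Y_{ni}\|^2\mathbf 1\{\|Y_{ni}\|>\epsilon\}]\to0\ \text{ for all }\epsilon>0.$$
Take $Y_{ni}=b_iA_nv_i$, so that $\|Y_{ni}\|\le C|b_i|$. The two conditions hold by (2) and Lemma 2(b). Therefore
$$A_nI_n^{1/2}(\widehat\zeta-\zeta^*)=A_n\xi+O_P(\delta)\xrightarrow{d}N(0,S).\qquad\square$$

### A.2. Proof of Proposition 1

Here $\tau_n=2/\sqrt n$, and the difference $\bar t$ of the two cluster means has law $N(\kappa_n+M\tau_n,\tau_n^2)$. Thus $\mathbb P(0<\bar t<\kappa_n)\to\Phi(-M)$.

Suppose a local minimizer has the true clusters. Vary $t=\alpha_2-\alpha_1$ while holding $\alpha_1+\alpha_2$ fixed. This produces a nonzero local minimizer of
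$$t\mapsto\tfrac18(t-\bar t)^2+\tfrac14n^2\lambda_n\min\{|t|,\kappa_n\}.$$
If $0<\bar t<\kappa_n$ and $n^2>a$, this function strictly decreases on $(-\infty,0]$ and strictly increases on $[0,\infty)$. So it has no nonzero local minimizer. $\square$

## B. Additional technical details

### B.1. Proof of Lemma 1

Near $\widehat\gamma$, pairs from different clusters contribute a constant to the penalty, and pairs within a cluster contribute $\lambda_n\|\gamma_i-\gamma_j\|$. Stationarity means that $\nabla_\beta\mathcal L_n(\widehat\beta,\widehat\gamma)=0$ and $\sum_{i\in\mathcal G_k}g_i=0$ for each $k$. Pick one member $j_k$ of each cluster. By concavity,
$$\begin{aligned}
\mathcal L_n(\beta,\gamma)-\mathcal L_n(\widehat\beta,\widehat\gamma)
&\le\sum_k\sum_{i\in\mathcal G_k}g_i^\top(\gamma_i-\widehat\alpha_k)
=\sum_k\sum_{i\in\mathcal G_k}g_i^\top(\gamma_i-\gamma_{j_k})\\
&\le n\lambda_n\sum_k\sum_{i,j\in\mathcal G_k,\ i<j}\|\gamma_i-\gamma_j\|.
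\end{aligned}$$
Near $\widehat\gamma$, the last expression is $n$ times the increase in the penalty. Hence $Q_n(\beta,\gamma)\ge Q_n(\widehat\beta,\widehat\gamma)$ there. $\square$

### B.2. Proof of Lemma 2

We drop the index $i$ and take $n$ so large that $R\ge1$. Define
$$W=\int\omega(t)e^{\psi(t)}|\psi'''(t)|\,dt,\qquad \omega(t)=|t|^{-1/2}e^{-|t|}\mathbf 1\{|t|\le R\}.$$
The likelihood ratio $e^\psi$ appears because Assumption 3 takes expectations under $\zeta$. The weight $\omega$ is even, integrable and nonincreasing in $|t|$.

**Part 1: the mean of $W$.** Put $G=e^h|h'''|$ and $\bar\sigma=\sigma\sqrt{2r}$, and let $w_j$ now denote the coordinates of $w$. Apply Assumption 3 with the $j$th coordinate of $\zeta^*$ shifted by $\bar\sigma t$. This gives
$$\mathbb E\{|w_j|^3G(\bar\sigma w_jt)\}\le C_0\quad\text{for }|t|\le R.$$
Only $r$ coordinates of $w$ can be nonzero. Those with $\bar\sigma|w_j|\ge\sigma\|w\|$, that is, with $w_j^2\ge\|w\|^2/(2r)$, therefore carry at least half of $\|w\|^2$. Changing variables and using the monotonicity of $\omega$,
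$$\begin{aligned}
W&=\sigma^2\|w\|^2\int\omega\Big(\frac{s}{\sigma\|w\|}\Big)G(s)\,ds
\le2\sigma^2\sum_{j:\,w_j\ne0}w_j^2\int\omega\Big(\frac{s}{\bar\sigma w_j}\Big)G(s)\,ds\\
&=2\sigma^2\bar\sigma\sum_j\int\omega(t)\,|w_j|^3G(\bar\sigma w_jt)\,dt.
\end{aligned}$$
Taking expectations gives $\mathbb EW\le Cr\sigma^2\bar\sigma\le C\delta/n$.

**Part 2: the remainder.** Let $0<|t|\le R$ and $M\ge1$, and put $\eta=|t|^{1/2}e^{|t|+M}W$. We claim that
$$bt-\tfrac12ct^2\ge1-M\ \text{ and }\ t^2\eta\le1\quad\Longrightarrow\quad|\psi''+c|\le\eta\ \text{ between }0\text{ and }t.\tag{7}$$
Move $s$ from 0 toward $t$. As long as $\psi$ has stayed at or above $-M$, the definition of $W$ gives $|\psi''(s)+c|\le\big|\int_0^s|\psi'''|\big|\le\eta$. Integrating twice gives
$$\psi(s)\ge bs-\tfrac12cs^2-\tfrac12\ge\tfrac12-M,$$
because the concave quadratic $bs-cs^2/2$ is at least $1-M$ at both 0 and $t$. So $\psi$ never reaches $-M$, which proves (7).

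For assertion (a), take $M=3T$ and $|t|\le T$. Then $bt-ct^2/2\ge-3T/2\ge1-M$. Since $T^{5/2}\le e^T$, we also have $T^2\eta\le We^{5T}\le1$. Integrating (7) gives $|\psi'(t)-b+ct|\le T\eta\le We^{5T}$.

**Part 3: the Lindeberg condition.** It suffices to prove the deterministic inequality
$$J:=\frac12\int_{-1}^1e^{\psi(t)}dt\ \ge\ 1+\frac{b^2-c}{6}+\frac{\min(b^2,b^4)}{240}-C(c^2+W).\tag{8}$$
Indeed, $\mathbb EJ=1$ because $e^{\psi(t)}$ is a likelihood ratio, and $\mathbb Eb^2=\mathbb Ec$ by (2). Summing expectations in (8), and using (3) and Part 1, gives $\sum_i\mathbb E\min(b_i^2,b_i^4)\le C\delta$. This implies (b), since $b^2\mathbf 1\{|b|>\epsilon\}\le\epsilon^{-2}\min(b^2,b^4)$ for $0<\epsilon\le1$.

To prove (8), assume $b\ge0$, reflecting $t$ if necessary. Fix $L\ge1$ such that $(e^{x^{1/5}}-1)/(2ex)\ge1+x^2$ for all $x\ge L$. We may assume that
$$c^2+W\le e^{-L-3}\,\frac{1+b^2}{1+L^2},\tag{9}$$
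since otherwise the right side of (8) is negative for a large enough absolute constant $C$.

*Case $b>L$.* By (9), $c\le b$ and $e^2W\le b^2$. For $0<t\le b^{-4/5}$, we then have $ct^2\le1$, and (7) applies with $M=1$. Hence $\psi(t)\ge bt-1$ on this interval, and
$$J\ge\frac{e^{b^{1/5}}-1}{2eb}\ge1+b^2,$$
which gives (8).

*Case $b\le L$.* By (9), $c\le1$ and $e^{L+3}W\le1$, so (7) applies for $|t|\le1$ with $M=L+2$. Hence $\psi(t)\ge bt-ct^2/2-CW$. Using $e^{-x}\ge1-x$,
$$J\ge\int_0^1\cosh(bt)\Big(1-\frac{ct^2}{2}-CW\Big)dt\ge1+\frac{b^2-c}{6}+\frac{b^4}{120}-Ccb^2-CW.$$
The last step uses $1+x^2/2+x^4/24\le\cosh x\le1+Cx^2$ on $[0,L]$. Finally, $Ccb^2\le b^4/240+60C^2c^2$, and (8) follows. $\square$
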